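# Which Finite-Horizon Constraints Can Be Learned with Boundedly Many Violations?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when prediction with expert advice can have sublinear regret and a bounded number of violations of a sliding-window constraint. The constraint is an arbitrary condition on the last $\tau$ actions and adversarial outcomes, both drawn from finite sets, and no safe action is assumed. Learning is possible exactly when no finite Markov chain of outcomes prevents the learner from passing between two experts. This condition is decidable. The proof rests on a general result: the value 1 problem for stochastic reachability games is EXPTIME-complete when the reaching player is fully informed and its opponent is partially informed. Every monotone constraint on a single cost is learnable at a polynomial rate. In general the rate can be far slower. For each level $\alpha_k$ of the inverse Ackermann hierarchy, some constraint has optimal regret $o(T)$ but at least $T/\alpha_k(T)$.

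## Introduction

Performance requirements are often imposed on every short period of time. Such requirements are hard to reconcile with online learning. Two policies may each satisfy all of them, while a learner that changes from one to the other does not.

Kveton *et al.* (2008) studied this problem for prediction with expert advice. Their lazy learner follows one expert for $L$ steps at a time. If all experts satisfy the constraints, its regret is $O(\sqrt{TL\log N})$ and it violates $O(\tau T/L)$ windows of length $\tau$. The second bound diverges whenever the first is sublinear. Their experts are kept feasible by *arbitration*, the use of a special low-cost action, and they asked for methods that do without it. We settle the underlying question: for which constraints can one learn, without any such action, while violating only boundedly many windows?

We make three contributions.

1. **A characterization (Theorem 2).** With finitely many actions and outcomes, one of two cases holds. In the first, regret $o(T)$ is attainable with $\tau$ violations per infeasible expert and $o(1)$ others. In the second, a finite graph certifies that regret $R$ forces $\Omega(\log(T/R))$ violations. An algorithm decides which case holds.
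2. **A theorem on stochastic games (Theorem 1).** Suppose that a partially informed player can keep a fully informed player's probability of reaching a target bounded away from one. Then it can do so with exponential memory. This makes the value 1 problem decidable for these games.
3. **The range of rates (Proposition 3 and Theorem 3).** All monotone constraints on one real-valued cost are learnable at a polynomial rate. Other constraints are learnable, yet force regret at least $T/\log^* T$, and likewise at every level of the inverse Ackermann hierarchy.

We begin with the model and earlier work. We then prove the characterization and treat monotone constraints. The slowly learnable constraints come last.

## Online optimization with window constraints

A *problem* consists of a finite action set $\mathcal A$, a finite outcome set $\mathcal X$, a window length $\tau\ge2$, and a set of *forbidden windows*
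$$\mathcal F\subseteq(\mathcal A\times\mathcal X)^\tau .$$
Among the actions, $N\ge2$ are designated as *experts*. There may or may not be other actions.

The learner knows the problem and the horizon $T$. The opponent is oblivious: it fixes outcomes $x_1,\dots,x_T$ and reward functions $r_t:\mathcal A\to[0,1]$ in advance. At time $t$, the learner chooses an action $\theta_t$, possibly at random, and then observes $x_t$ and $r_t$. A *violation* occurs at time $t\ge\tau$ if
$$\big((\theta_{t-\tau+1},x_{t-\tau+1}),\dots,(\theta_t,x_t)\big)\in\mathcal F .$$

An expert is *feasible* if playing it at all times causes no violation. An *instance* is a sequence of outcomes and rewards on which at least one expert is feasible. The learner is not told which experts these are. Its *regret* is
$$\max_{i\text{ feasible}}\ \sum_{t=1}^T r_t(i)-\mathrm E\sum_{t=1}^T r_t(\theta_t).$$
The problem is *learnable* if there are learners, one for each $T$, with regret $o(T)$ and $O(1)$ expected violations, uniformly over instances.

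To recover the setting of Kveton *et al.* (2008) with finitely many cost levels, let action $i$ mean following the $i$-th policy. The outcome lists the current costs, and a window is forbidden when a function $g$ of the incurred costs exceeds the budget $c_0$. The model also covers several resources, nonconvex functions $g$, and auxiliary actions such as arbitration.

## Existing work

Mannor and Tsitsiklis (2006) showed that the best reward in hindsight is generally unattainable under a single terminal constraint. Later work imposes windows on the comparator (Liakopoulos *et al.* 2019) or allows convex constraints with memory (Abdullah *et al.* 2026). Their worst-case violation bounds grow with $T$. Algorithms that switch rarely (Kalai & Vempala 2005) improve on the lazy learner, but sublinear regret requires unboundedly many switches (Altschuler & Talwar 2018). The switches themselves must therefore be made safe.

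The two closest papers give sufficient conditions for this. Emek *et al.* (2020) obtain sublinear regret in adversarial deterministic decision processes from an oracle that can "chase" any policy. Our Proposition 1 is a reduction of the same kind. Hosseini, Abbasi-Yadkori, and Vakili (2026) study stochastic linear bandits with exact window constraints. They assume a finite transition diameter and give an example with linear regret without it. Their constraints involve only the learner's actions, so finding a safe transition is a reachability problem without an opponent. With adversarial outcomes it becomes a game of partial information.

For reachability games, the value 1 problem is decidable under perfect observation (de Alfaro, Henzinger, & Kupferman 2007). It is undecidable when the reaching player is blind (Gimbert & Oualhadj 2010). Winning with probability exactly one is a different question, and is decidable even when both players are partially informed (Bertrand, Genest, & Gimbert 2017). Chatterjee and Doyen (2014) study that question for pure strategies, and prove non-elementary memory bounds when the reaching player is fully informed. See Chatterjee, Doyen, and Henzinger (2013) for a survey. We know of no earlier decision procedure for the value 1 problem with a fully informed reaching player and a partially informed opponent.

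## Online learning with bounded violations

Suppose that the last $\tau-1$ actions were all equal to expert $i$. The learner makes a *clean handover* to another expert $j$ if it goes on to complete $\tau$ consecutive plays of $j$ with no further violation up to and including that time. This section shows that learnability is decided by handovers, and that handovers are decided by finite Markov chains.

We use standard facts about reaching a target in a finite Markov decision process, or MDP (Baier & Katoen 2008, Chapter 10). The maximal probability is attained. Let $Z$ be the set of states where it equals one, and call an action *safe* at a state of $Z$ if all its possible successors lie in $Z$. From every state of $Z$, some path that uses only safe actions leads to the target.

### Handovers

The *handover game* for experts $i\ne j$ has as its states the strings of $\tau-1$ action–outcome pairs, together with two absorbing states $\top$ and $\bot$. A *start state* is a string whose actions are all $i$. In each round, the new action and outcome are appended to form a window. The first applicable rule gives the next state:

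1. If the outcomes of the window are forbidden under constant play of $i$, or under constant play of $j$, go to $\top$.
2. If the window is forbidden, go to $\bot$.
3. If all actions in the window are $j$, go to $\top$.
4. Otherwise, delete the oldest pair.

Rule 1 excuses the learner when one of the two experts turns out to be infeasible.

A *handover rule* of length $W$ and risk $\delta$ gives a randomized strategy for every pair $i\neq j$ and every start state. Against each fixed outcome sequence, that strategy must reach $\top$ within $W$ rounds with probability at least $1-\delta$. Figure 1 adds such a rule to the lazy learner of Kveton *et al.* (2008).

> **Inputs:** an integer $n$ and a handover rule of length $W$
>
> **Algorithm:** Set $L=\lceil T/n\rceil$ and $\eta=L^{-1}\sqrt{8\ln N/(n+N)}$. Eliminate an expert as soon as its constant play has a violation. Divide time into segments, each ending after $L$ rounds or at an elimination, whichever comes first. In each segment:
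>
> 1. Draw a surviving expert $j$ with probability proportional to $\exp(\eta\cdot\text{its total past reward})$.
> 2. If the previous segment had no elimination and drew $i\ne j$, run the handover rule until the game is absorbed, $W$ rounds pass, or the segment ends.
> 3. Play $j$ for the rest of the segment.

Figure 1: Lazy learning with handovers.

**Proposition 1.** *Let the handover rule have risk $\delta$, and let $L\ge W+\tau$. Then the learner in Figure 1 has regret at most*
$$L\sqrt{(n+N)\ln N/2}+nW .$$
*If $N_{\rm bad}$ experts are infeasible, its expected number of violations is at most $\tau(N_{\rm bad}+n\delta)$.*

**Proof:** The segments depend only on the outcomes. There are at most $n+N$ of them, and at most $n$ contain a handover.

Let $\Phi$ be the total weight of the surviving experts. Eliminations only decrease $\Phi$. By Hoeffding's lemma, a segment increases $\ln\Phi$ by at most $\eta\mu+\eta^2L^2/8$, where $\mu$ is the expected reward of the drawn expert over that segment. A feasible expert is never eliminated. Hence the drawn experts have regret at most $\ln N/\eta+(n+N)\eta L^2/8$, which is the first term of the bound. Handovers lose at most $nW$ more.

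Call a round *bad* if an expert is eliminated in it, or if a handover fails in it by reaching $\bot$ or by using up its $W$ rounds without reaching $\top$. The expected number of bad rounds is at most $N_{\rm bad}+n\delta$. Each lies in at most $\tau$ windows. It remains to show that a window with no bad round is not forbidden. Let it end at time $t$.

If $t$ belongs to a handover, then neither rule 1 nor rule 2 applied at $t$, and we are done. Otherwise the learner plays an expert $j$ that survives round $t$. Let $t'$ be the last earlier round that was bad or belonged to a handover, with $t'=0$ if there is none. All actions from $t'+1$ to $t$ equal $j$. Either $t'\le t-\tau$, or $t'$ ended a handover by rule 3. In both cases all actions in the window equal $j$, so it is not forbidden. ■

### Obstructions

Consider a finite strongly connected directed multigraph with at least one edge, whose edges are labeled by outcomes. The random walk that chooses outgoing edges uniformly generates an outcome sequence. The graph is an *obstruction* for experts $i\ne j$ if:

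- **(O1)** both $i$ and $j$ are feasible along every walk; and
- **(O2)** after playing $i$ along any walk of length $\tau-1$, a learner that observes the random walk cannot make a clean handover to $j$ with probability one.

More generally, a random outcome sequence of length $T$ is *$\kappa$-hard* for $i$ and $j$ if it has two properties. Both experts are always feasible. Moreover, for every learner and every history of positive probability that ends with $\tau$ plays of $i$, the conditional probability of a clean handover to $j$ by time $T$ is at most $1-\kappa$.

The walk on an obstruction is $\kappa$-hard for some $\kappa>0$ independent of $T$. Indeed, even a learner that observes the walk faces a finite MDP, whose optimal success probability is attained and is below one at each of finitely many starts.

**Proposition 2.** *Suppose that a $\kappa$-hard sequence of length $T$ exists, and let $D=1+\lceil8\tau/\kappa\rceil$. If a learner has regret at most $R\ge1$ on every instance, then on some instance its expected number of violations is at least*
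$$\frac\kappa2\left\lfloor\frac12\log_D\frac{T}{\tau\lceil R\rceil}\right\rfloor .$$

**Proof:** Use the hard sequence as the outcomes. Let $t_h=D^h\tau\lceil R\rceil$. For $h\ge1$ with $t_h\le T$, phase $h$ is the interval $(t_{h-1},t_h]$. Give reward one to $i$ in odd phases and to $j$ in even phases. All other rewards are zero.

The learner's behavior up to time $t_h$ is unchanged if later rewards are set to zero. Apply the regret bound to these truncated instances. The expected number of rounds of phase $h$ in which the learner misses the rewarded expert is then at most $R+t_{h-1}\le2t_{h-1}$.

If the phase contains no run of $\tau$ plays of that expert, there are at least $(D-1)t_{h-1}/\tau$ misses. By Markov's inequality, this has probability at most $2\tau/(D-1)\le\kappa/4$.

Take an odd phase and the following even phase. Both contain such runs with probability at least $1-\kappa/2$. By hardness, applied at the end of the first run in the odd phase, the probability that both contain runs and neither contains a violation is at most $1-\kappa$. So the two phases contain a violation with probability at least $\kappa/2$. Sum over the disjoint pairs of phases, and fix an outcome sequence that attains at least the mean. ■

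A gap remains between the two propositions. A learner might defeat every finite Markov chain and still fail against an opponent with unbounded memory. We next rule this out.

### Finite-memory opponents

The argument applies to general games. Let $S$ be a set of $d$ states with an absorbing target $\top$. In each round, the learner picks $a\in\mathcal A$ and the opponent simultaneously picks $b\in\mathcal B$. A signal $y\in\mathcal Y$ and a next state $s'$ are drawn with probability $P(y,s'\mid s,a,b)$. All sets are finite. The learner observes the entire past. The opponent observes only its own actions and the signals.

Let $\delta_W(s)$ be the minimax probability of not reaching $\top$ from $s$ within $W$ rounds. It decreases to a limit $\delta_\infty(s)$. The *value 1 problem* asks whether $\delta_\infty(s)=0$.

A *machine* for the opponent has finitely many memory states. Each has a nonempty set of *moves* $(b,(m_y)_{y\in\mathcal Y})$. The machine picks a move uniformly, plays $b$, and enters memory state $m_y$ on receiving $y$. A learner that also sees the memory faces a finite MDP on pairs $(m,s)$. The machine *blocks* $s$ if, for some $m$, this learner cannot reach $\top$ from $(m,s)$ with probability one.

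**Theorem 1.** *We have $\delta_\infty(s)>0$ if and only if some machine blocks $s$. A single machine with at most $d^{\,d^2+d}$ memory states blocks all such $s$. The value 1 problem is EXPTIME-complete.*

**Proof:** A blocking machine is a legal strategy for the opponent, and it bounds the learner's success probability away from one at every horizon. So blocking implies $\delta_\infty(s)>0$. Steps 1–3 prove the converse, and Step 4 gives the complexity.

*Step 1: Vectors of guarantees.* We use a self-generating set in the sense of Abreu, Pearce, and Stacchetti (1990). A *decomposition* of $v\in[0,1]^S$ in a set $U\subseteq[0,1]^S$ consists of a distribution $\pi$ on $\mathcal B$ and vectors $v_{by}\in U$ such that
$$v(s)\le\sum_{b,y,s'}\pi(b)\,P(y,s'\mid s,a,b)\,v_{by}(s')\qquad\text{for all }s,a. \tag{1}$$
Let $V_0=\{v\in[0,1]^S:v(\top)=0\}$. Let $V_{W+1}$ consist of the vectors of $V_0$ that have a decomposition in $V_W$. By induction, these sets are compact, decreasing, and closed under lowering coordinates within $[0,1]$.

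Put $V=\bigcap_WV_W$. Every $v\in V$ has a decomposition in each $V_W$. Passing to a convergent subsequence gives a decomposition in $V$. From now on, all decompositions are in $V$.

For a behavioral strategy $\sigma$ of the opponent, let $v^\sigma_W(s)$ be the least probability of missing $\top$ in $W$ rounds that the learner can achieve from $s$. The learner sees $b$ and $y$, so it knows the continuation strategy $\sigma_{by}$. Thus $v^\sigma_{W+1}$ satisfies (1), with $\pi$ the first mixed action of $\sigma$ and $v_{by}=v_W^{\sigma_{by}}$. Hence $v_W^\sigma\in V_W$ by induction.

By the minimax theorem and Kuhn's theorem, $\delta_W(s)=v_W^\sigma(s)$ for some $\sigma$. Taking a limit point as $W\to\infty$ gives
$$\delta_\infty(s)\le\max_{v\in V}v(s). \tag{2}$$

*Step 2: The machine.* For $o\in V$, define
$$u(o,s)=\max\{v(s):v\in V,\ v\ge o\}.$$
This is the most the opponent can guarantee at $s$ while keeping the guarantees $o$.

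We round guarantees to a few values, which are stored in a list. Given a list $\Lambda$ of distinct positive numbers, call a vector *$\Lambda$-valued* if its coordinates lie in $\Lambda\cup\{0\}$. Define *valid* lists inductively:

- The empty list is valid.
- If $\Lambda$ is valid, $o\in V$ is $\Lambda$-valued, and $u(o,s)\notin\Lambda\cup\{0\}$, then $\Lambda$ followed by $u(o,s)$ is valid.

Lists are kept in order of insertion and need not be sorted. Prefixes of valid lists are valid.

A memory state is a pair $m=(\Lambda,o)$, where $\Lambda$ is valid, $o\in V$ is $\Lambda$-valued, and every entry of $\Lambda$ occurs as a coordinate of $o$. We write $u(m,s)=u(o,s)$.

Since $o(\top)=0$, such a list has at most $d-1$ entries. A list of at most that length has at most $d^d$ associated $\Lambda$-valued vectors, and so at most $d^{d+1}$ valid extensions by one entry. The number of memory states is therefore at most
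$$d\cdot d^{(d+1)(d-1)}\cdot d^d=d^{\,d^2+d}.$$

For a valid list $\Lambda$ and $v\in V$, define a memory state $[\Lambda,v]=(\Lambda',o')$ as follows. The list $\Lambda'$ is the longest prefix of $\Lambda$ whose entries all occur as coordinates of $v$. The vector $o'$ rounds each coordinate of $v$ down to $\Lambda'\cup\{0\}$. As $o'\le v$, we have $o'\in V$ and
$$v(s)\le u([\Lambda,v],s)\qquad\text{for all }s. \tag{3}$$

The moves at $(\Lambda,o)$ are all tuples
$$\big(b,\ ([\Lambda^+,v_{by}])_{y\in\mathcal Y}\big), \tag{4}$$
where $(\pi,(v_{by}))$ is a decomposition of $o$, $\pi(b)>0$, and $\Lambda^+$ is either $\Lambda$ or a valid extension of $\Lambda$ by one entry. The set of distinct moves is finite and nonempty.

*Step 3: The machine blocks.* Let $Z$ be the set of pairs $(m,s)$ from which the learner can reach $\top$ with probability one. We prove that $u=0$ on $Z$.

Suppose instead that $\lambda=\max_Zu$ is positive. Define the *depth* of a memory state as the number of entries that precede $\lambda$ in its list, or the length of the list if $\lambda$ is absent. Let $h$ be the least depth among pairs of $Z$ with $u=\lambda$. Put
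$$Z^*=\{((\Lambda,o),s)\in Z:\ \lambda\text{ is entry }h+1\text{ of }\Lambda,\ \ o(s)=\lambda\}.$$

**Claim.** Let $((\Lambda,o),s)\in Z$, and let $a$ be safe there. Let $v\in V$ satisfy $v\ge o$ and $v(s)=\lambda$. Let $\Lambda^+$ be as in (4), with $\lambda$ as its entry $h+1$. Then every move built from $\Lambda^+$ and a decomposition of $v$ leads, under $a$, only to $Z^*$.

To prove the claim, note that a decomposition of $v$ is also one of $o$, so these are moves of the machine. Take any $(b,y,s')$ of positive weight in (1), and let $m'=[\Lambda^+,v_{by}]$. Since $a$ is safe, $(m',s')\in Z$. By (3),
$$v_{by}(s')\le u(m',s')\le\lambda .$$
By (1), the weighted average of the left side is at least $\lambda$. So both inequalities are equalities for every such triple.

By the choice of $h$, the state $m'$ has depth at least $h$. Its list therefore includes the first $h$ entries of $\Lambda^+$. It also includes entry $h+1$, because $\lambda=v_{by}(s')$ is a coordinate of $v_{by}$. Rounding then leaves that coordinate unchanged. Thus $(m',s')\in Z^*$, which proves the claim.

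We apply the claim twice. First, take a pair of $Z$ with $u=\lambda$ and depth $h$, and let $v$ attain the maximum that defines $u$. Let $\Lambda^+=\Lambda$ if $\lambda\in\Lambda$, and otherwise append $\lambda$, which is a valid extension. The claim shows that $Z^*$ is nonempty.

Second, take any pair of $Z^*$ and let $v=o$. The claim now covers every move of the machine. So safe actions never leave $Z^*$. But $Z^*$ contains no target pair, since $o(\top)=0$. This contradicts the existence of a safe path to the target. Hence $u=0$ on $Z$.

Let $m_0$ consist of the empty list and the zero vector. If $\delta_\infty(s)>0$, then $u(m_0,s)>0$ by (2). Thus $(m_0,s)\notin Z$, and the machine blocks $s$.

*Step 4: Complexity.* Decidability already follows by enumerating machines of the stated size. For the sharper bound, we use a known result. Nonemptiness of alternating parity automata over labeled transition systems is in EXPTIME, and a nonempty automaton accepts a finite system (Emerson & Jutla 1999; Wilke 2001).

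Represent a machine by $b$-edges from memory states to moves, and $y$-edges from moves to memory states. Such a system satisfies the modal formula
$$\nu U.\ \bigvee_b\langle b\rangle\mathrm{true}\ \wedge\ \bigwedge_{b,y}[b]\big(\langle y\rangle\mathrm{true}\wedge[y]U\big). \tag{5}$$
Conversely, any finite model of (5) yields a machine. Its moves are all choices of a $b$-edge together with one $y$-successor for each $y$.

The usual characterization of probability-one reachability (de Alfaro, Henzinger, & Kupferman 2007) gives the sets $Z_s=\{m:(m,s)\in Z\}$ as the nested fixed point $\nu(Z_s)_s\,\mu(X_s)_s$ of
$$X_\top=\mathrm{true},\qquad X_s=\bigvee_a\Big(\bigwedge[b][y]Z_{s'}\ \wedge\ \bigvee\langle b\rangle\langle y\rangle X_{s'}\Big)\quad(s\neq\top).$$
The inner operators range over $(b,y,s')$ with $P(y,s'\mid s,a,b)>0$. These equations translate into an alternating parity automaton of polynomial size. So does the conjunction of (5) with $\neg Z_s$. The latter automaton is nonempty exactly when some machine blocks $s$.

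For hardness, give the learner a single action. Then $\delta_\infty(s)>0$ says that a partially observable MDP can be kept safe forever with positive probability. Deciding this is EXPTIME-hard (Chatterjee, Doyen, & Henzinger 2010). ■

### General constraint functions

We can now close the gap between Propositions 1 and 2.

**Theorem 2.** *A problem is learnable if and only if no ordered pair of experts has an obstruction. More precisely:*

*(a) If there is no obstruction, some learners have regret $o(T)$ and at most $\tau N_{\rm bad}+o(1)$ expected violations. When all experts are feasible, they violate no constraint with probability $1-o(1)$.*

*(b) If there is an obstruction, there is $c>0$ such that worst-case regret at most $R\ge1$ forces at least $c\log(T/R)-1$ expected violations on some instance.*

*Which case holds can be decided in time exponential in a polynomial of $(|\mathcal A||\mathcal X|)^\tau$, the size of the constraint table.*

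**Proof:** Part (b) follows from Proposition 2, since $\tau\lceil R\rceil\le DR$ and $\kappa\le1$. It rules out learnability.

For part (a), view a handover game as a game with $\mathcal B=\mathcal X$ and a single signal. A machine is then a random walk on a finite graph labeled by outcomes. We show that no machine blocks a start state.

The learner begins by playing $i$. This cannot lead to $\bot$, because rule 1 precedes rule 2. With probability one, the walk enters a closed strongly connected component and then traverses every finite walk in it. If (O1) fails in that component, rule 1 eventually sends the game to $\top$. Otherwise (O2) fails, since the component is not an obstruction. The learner waits for a walk of length $\tau-1$ that witnesses this, and then makes a clean handover with probability one.

By Theorem 1, $\delta_\infty=0$ at every start state of every handover game. So there are handover rules of length $W$ and risk $\delta(W)\to0$. Let $n$ be the largest integer in $[1,\sqrt T]$ with
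$$\delta(\lfloor Tn^{-3/2}\rfloor)\le n^{-2},$$
and let $W=\lfloor Tn^{-3/2}\rfloor$. Then $n\to\infty$ as $T\to\infty$, and $L\ge W+\tau$ for large $T$. Proposition 1 gives regret $O(T/\sqrt n)$ and at most $\tau N_{\rm bad}+\tau/n$ expected violations.

We have shown that the absence of obstructions implies $\delta_\infty=0$ at all start states, that this implies learnability, and that learnability excludes obstructions. The three conditions are therefore equivalent, and Theorem 1 decides the second. ■

The learner in part (a) is computable, because an optimal handover rule of a given length solves a finite zero-sum game.

Convexity does not imply learnability. Take two experts, no other actions, and two resources, each with a budget of one unit in every two consecutive rounds. Let one expert incur the costs $(1,0),(0,1),(1,0),\dots$ and let the other incur them in the opposite phase. Every change of expert repeats a cost vector, so this cycle of length two is an obstruction.

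### Monotone constraint functions

With a single resource, monotonicity is enough. Let the outcome specify a real cost $c_t(a)\in[0,1]$ for each action. Forbid a window if $g$, applied to its $\tau$ incurred costs, exceeds $c_0$. Proposition 1 still applies, since its proof does not use the finiteness of $\mathcal X$.

**Proposition 3.** *Let $g$ be nondecreasing in each argument. For fixed $N$ and $\tau$, there are learners that play only experts, have regret $O\big(T^{1-1/(2^\tau+4)}\big)$, and incur at most $\tau N_{\rm bad}+o(1)$ expected violations.*

**Proof:** Let $M=2^{\tau-1}$ and $0<\varepsilon\le1/2$. The handover from $i$ to $j$ proceeds in trials of $\tau-1$ rounds, in which the learner tries to guess the cheaper expert. The guessing game resembles Purgatory (Hansen, Koucký, & Miltersen 2009).

Associate with a trial the binary word $w$ that has a one exactly in the rounds where $c_t(j)<c_t(i)$. Read words as integers in $[0,M)$, with the first bit most significant. Before each trial, the learner draws a word $p$ with probability proportional to $\varepsilon^p$. It plays $j$ on the ones of $p$ and $i$ on the zeros. After the first disagreement between $p$ and $w$, it plays $i$ until the trial ends. If $p=w$, it stops the trials and plays $j$ for $\tau$ rounds.

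As long as $p\le w$ in every trial, the learner's cost in each trial round is at most that of $i$. If $p=w$, its cost throughout that trial and afterwards is also at most that of $j$. Each window is thus dominated by the window of $i$ or of $j$. By monotonicity, the game cannot reach $\bot$ unless $p>w$ in some trial.

In every trial,
$$\Pr(p>w)\le2\varepsilon\Pr(p=w),\qquad\Pr(p=w)\ge\varepsilon^{M-1}/2 .$$
Summing the first inequality over trials, the probability that $p>w$ occurs before $p=w$ is at most $2\varepsilon$. By the second, the probability that $\lceil\varepsilon^{-M}\rceil$ trials all have $p<w$ is at most $e^{-1/(2\varepsilon)}\le2\varepsilon$. This gives rules of length $W$ and risk $\delta=O(W^{-1/M})$.

Apply Proposition 1 with $n=\lceil T^{1/(M+2)}\rceil$ and $W=\lfloor Tn^{-3/2}\rfloor$. The regret is $O(T/\sqrt n)$, as claimed, and $n\delta=O(T^{-1/(2M(M+2))})$. ■

This covers the window averages of Kveton *et al.* (2008), as well as nonnegatively weighted averages and quantiles. No arbitration is needed as long as some expert is feasible.

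## Slowly learnable constraints

One might expect every learnable finite problem to admit a polynomial rate. This is far from true. Let $F_0(n)=n+1$ and $F_{k+1}(n)=F_k^{(n)}(n)$, where the superscript denotes iteration. Define
$$\alpha_k(T)=\min\{n\ge1:F_k(n)\ge T\}.$$
Since $F_2(n)=n2^n$, the function $\alpha_2$ has order $\log T$, and $\alpha_3$ has order $\log^*T$.

**Theorem 3.** *For every $k\ge2$, there is a learnable problem with two experts, $\tau=2$, and $O(k)$ actions and outcomes with the following property. Any learners with $O(1)$ expected violations have worst-case regret at least $T/\alpha_k(T)$ for all large $T$.*

**Proof:** The outcomes are the digits $0,\dots,k$ and two symbols $\sharp$ and $*$. The experts are Home and Goal. The table lists the actions permitted after a given action and its outcome $x$. All other windows are forbidden. The index $j$ ranges over the digits.

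| Action | Permitted next actions |
|---|---|
| Home | Home, Run, any Bet$_j$; also Check and Free if $x=*$ |
| Goal | Goal, Home |
| Run | none if $x=*$; otherwise Goal |
| Free | Goal if $x=\sharp$; otherwise Home |
| Check | Goal if $x=*$; none if $x=\sharp$; otherwise Check |
| Bet$_j$ | Free if $x=j$; Wait$_j$ if $x$ is a digit below $j$; none if $x=\sharp$; otherwise Home |
| Wait$_j$ | Wait$_j$ if $x$ is a digit below $j$; none if $x=\sharp$; otherwise Home |

Both experts are always feasible. Leaving Home by a permitted action places a *wager*. The outcomes then dictate the permitted actions until the wager is *won* (Goal), *lost* (no permitted action), or *void* (Home).

*Step 1: The problem is learnable.* The handover from Goal to Home is immediate. For the other direction, take any finite strongly connected labeled graph. If no edge is labeled $*$, then Run wins. Otherwise $*$ recurs with probability one, so every wager ends. If no edge is labeled $\sharp$, then Check wins.

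Suppose that both symbols occur. The learner can wait at Home for any edge, and can repeat a void wager. It therefore suffices to find a wager that can be won and cannot be lost. Let $Q$ be the set of vertices with an outgoing $\sharp$-edge.

If some digit edge enters $Q$ from outside, choose one with the least label $j$, and place Bet$_j$ at its tail. The wager can be won. It cannot be lost, because smaller digits keep the walk outside $Q$.

If no digit edge enters $Q$ from outside, take a shortest walk that begins with a $*$-edge and ends with a $\sharp$-edge. Its other labels are digits. Following it backwards shows that the $*$-edge ends in $Q$. Placing Free after that edge can win, and Free never loses.

So there is no obstruction, and the problem is learnable by Theorem 2.

*Step 2: A long sequence of words.* Let $m=\alpha_{k+1}(T)$ and $K=2m$. Take $T$ large enough that $m\ge\max(k,32)$. We use a simple form of the hydra process of Kirby and Paris (1982).

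Let $w_0$ consist of $K$ copies of the digit $k$. To obtain $w_{n+1}$, delete the last digit $j$ of $w_n$ and, if $j\ge1$, append $n$ copies of $j-1$. The digit counts, read from the largest digit down, decrease lexicographically. So the words are distinct, and some $w_\ell$ is empty.

Each word is nonincreasing. Copies of a digit below $k$ are therefore created only when none is present, which gives
$$|w_n|\le K+kn\le K(n+1). \tag{6}$$

If $w_n$ ends in $j$, let $f_j(n)$ be the first index at which that digit and all its descendants have disappeared. Then $f_0(n)=n+1$ and $f_j(n)=f_{j-1}^{(n)}(n+1)$. By induction, $f_j(n)\ge\max(n+1,F_j(n))$. Hence
$$\ell=f_k^{(2m)}(0)\ge F_k^{(m)}(m)=F_{k+1}(m)\ge T .$$

*Step 3: A hard outcome sequence.* For $0\le n\le\ell$, put
$$p_n=8^{-(n+2)},\qquad q_n=p_n\,(1-1/K)^{-(|w_n|+1)} .$$
By (6) and $(1-1/K)^{-K}\le4$, we have $q_n\le2^{-(n+2)}$. So $\sum_nq_n\le1/2$.

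The outcomes form an infinite sequence of independent *episodes*, of which we use the first $T$ symbols. An episode selects the script $w_n\sharp$ with probability $q_n$, and the empty script with the remaining probability. In each round it emits $*$ with probability $1/K$, and otherwise the next symbol of its script. If the script is exhausted, it emits $*$. The first $*$ ends the episode. Thus an episode equals $w_n\sharp*$ with probability exactly $p_n$, and no other episode contains $\sharp$.

Condition on any past, and consider each wager that can be placed from Home.

- Run is lost with probability at least $1/K$.
- Check is placed at the start of an episode, and is lost with probability at least $p_0=1/64\ge1/K$.
- Free is placed at the start of an episode, and is won with probability $p_\ell$.
- Let Bet$_j$ be placed when the current episode has emitted the word $z$. It is won only if $zj=w_n$ for some $n<\ell$ and the episode is $w_n\sharp*$. In that case $w_{n+1}$ is $z$ followed by zero or more digits below $j$. So the wager is lost if the episode is $w_{n+1}\sharp*$. The ratio of these two conditional probabilities is $p_n/p_{n+1}=8$.

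In every case,
$$\Pr(\text{won}\mid\text{past})\le K\Pr(\text{lost}\mid\text{past})+p_\ell . \tag{7}$$

Fix a history that ends at Home. Consider the wagers placed after it and by time $T$, before the next violation and before the next play of Goal. The result of each is determined by the infinite outcome sequence, and at most one is not void. Let $\beta$ be the probability that one is won. The probability that one is lost is then at most $1-\beta$. Summing (7) over the times of placement gives
$$\beta\le K(1-\beta)+Tp_\ell\le K(1-\beta)+\tfrac12 .$$
So $\beta\le1-1/(2K+2)$. A clean handover to Goal requires a won wager. Hence the sequence is $\kappa$-hard with $\kappa=1/(4m+2)$.

*Step 4: The regret bound.* Let $R$ be the larger of the worst-case regret and one. If the expected number of violations is bounded, Proposition 2 gives $T/R\le2^{O(m\log m)}$. On the other hand, the definition of $m$ gives
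$$T>F_{k+1}(m-1)=F_k\big(F_k^{(m-2)}(m-1)\big).$$
Therefore
$$\alpha_k(T)>F_k^{(m-2)}(m-1)\ge F_2(F_2(m-1))\ge2^{2^{m-1}} .$$
For large $T$, this exceeds $T/R$. Since $T/\alpha_k(T)>1$, the worst-case regret is at least $T/\alpha_k(T)$. ■

## Conclusions

With finitely many actions and outcomes, finite Markov chains are the only obstacle to learning with boundedly many violations, and their existence is decidable. When there is none, lazy learning with randomized handovers succeeds without arbitration. Learnability alone says very little about speed: the average regret may vanish as slowly as any fixed level of the inverse Ackermann hierarchy.

Several questions remain. We have not shown that every learnable problem attains regret $O(T/\alpha_k(T))$ for some $k$, which would match Theorem 3. We also do not claim that the logarithm in Theorem 2(b) or the exponent in Proposition 3 is optimal. Finally, the characterization assumes an oblivious opponent and a known horizon. Since Theorem 1 allows arbitrary signals, it may also help with outcomes that react to the learner.
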